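\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\bm{\mathcal{A}}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}

\title{Adaptive Initial Residual Connections Are Nearly Minimax Optimal\\ for Node Classification on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial residual connections keep the embeddings of a deep graph neural network from collapsing, and experiments suggest that giving each node its own residual strength improves accuracy. We determine how accurate this mechanism can be. Suppose that each node reveals its label with probability $\rho$. We prove that every graph has one deterministic choice of residual strengths, independent of the labels and of the training set, for which the deep linear network is nearly minimax optimal at all levels of homophily simultaneously. Its expected number of errors exceeds the best guarantee of any classifier by a factor $O(\log(1/\rho))$, plus a fraction of the nodes that is exponentially small in $1/\rho$. No averaging network can improve this factor. Adaptivity is necessary: every shared residual strength, at every depth, can lose a factor of order $\rho^{-1/2}$. The strengths arise as congestion tolls in a concave program, and for a prescribed level of homophily they can be computed in polynomial time. We also give versions for heterophilic labels and for arbitrary two-class feature distributions.
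\end{abstract}

\section{Introduction}

A graph neural network (GNN) classifies a node by repeatedly averaging over neighborhoods. Many rounds of averaging make the nodes indistinguishable, which is known as oversmoothing~\cite{oono,cai}. An initial residual connection (IRC) counters this by feeding the input back into every layer~\cite{appnp,gcnii}. In a \emph{static} IRC all nodes give the input the same weight. In an \emph{adaptive} IRC each node has its own residual strength.

Shirzadi, Safarpoor Dehkordi and Zehmakan~\cite{source} analyze the adaptive scheme. They show that its linear version preserves rank in the infinite-depth limit, and they give a lower bound on the Dirichlet energy under an alignment assumption. In their experiments, adaptive strengths outperform static ones even when they are assigned by a PageRank heuristic. They leave open how to select the strengths without learning.

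Rank and energy are proxies for accuracy. Embeddings can stay far apart and still give wrong predictions, and these measures do not explain why adaptivity helps. We therefore study classification error directly. On a given graph, how close can a deep adaptive IRC network come to the best possible classifier, and which strengths take it there? Our contributions are as follows.

\begin{itemize}
\item \textbf{Near-Optimal Accuracy on Every Graph}: For each graph and label rate $\rho$, one choice of strengths attains the minimax error up to a factor $O(\log(1/\rho))$ and an additive term $O(ne^{-1/\rho})$. It does so for all levels of homophily, any number of classes and all large depths (Theorem~\ref{thm:main}). The proof also identifies the minimax error, to the same precision, with a combinatorial quantity. Corollary~\ref{cor:hetero} and Theorem~\ref{thm:features} treat heterophilic labels and node features.
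\item \textbf{Residual Strengths without Learning}: The strengths maximize a concave function that involves no labels and no features. For a prescribed level of homophily they can be found in polynomial time (Proposition~\ref{prop:time}).
\item \textbf{Matching Limitations}: Static IRC, and every other polynomial filter with nonnegative coefficients, can lose a factor of order $\rho^{-1/2}$ (Theorem~\ref{thm:static}). The factor $\log(1/\rho)$ is unavoidable for every network that averages labels (Theorem~\ref{thm:log}).
\end{itemize}

\subsection{Preliminaries}

Let $G=(V,E,\mathbf{A})$ be an undirected graph with $n$ nodes, positive edge weights and no isolated nodes. Let $\mathbf{D}$ be the diagonal matrix of weighted degrees $d_i$. The normalized adjacency matrix $\A=\mathbf{D}^{-1/2}\mathbf{A}\mathbf{D}^{-1/2}$ is symmetric and entrywise nonnegative, and $\|\A\|_2=1$. Logarithms are natural unless a base is shown, and implied constants are absolute.

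A \emph{labeling} is a vector $y\in\{1,\dots,q\}^V$ with $q\ge2$. The \emph{training set} $T$ contains each node independently with probability $\rho\in(0,1/2]$, independently of $y$. A classifier sees $G$, $T$ and the labels on $T$. Its \emph{error} is the expected number of misclassified nodes outside $T$.

Fix node costs $w_v>0$ and write $w(Q)=\sum_{v\in Q}w_v$. The main case is $w\equiv1$. We measure the distance of $y$ from perfect homophily by
\[
\omega(y)=\min\{w(Q):\ Q\subseteq V,\ \text{every edge of $G-Q$ joins two nodes of the same class}\}.
\]
For $w\equiv 1$ this is at most the number of edges between different classes. The \emph{minimax error} is
\[
R(K)=\inf_{\text{classifiers}}\ \sup_{\pi:\ \E_{y\sim\pi}\omega(y)\le K}\ \E_{y\sim\pi}[\text{error}].
\]
The supremum is over all distributions $\pi$ of labelings. The classifier may be randomized and tailored to $G$, $\rho$ and $K$, with no limit on computation. Corollary~\ref{cor:edges} treats the variant with fixed labelings and a hard bound on the number of edges between classes.

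\subsection{Adaptive Initial Residual Connection}

We use the linear adaptive IRC rule of~\cite{source}, a form of the Friedkin--Johnsen dynamics~\cite{fj}:
\begin{equation}\label{eq:irc}
\bH^{(\ell+1)}=\La\A\bH^{(\ell)}+(\I-\La)\bH^{(0)},\qquad \La=\operatorname{diag}(\lambda_v),\quad 0<\lambda_v<1 .
\end{equation}
The limit $\bH^{(\infty)}$ exists because $\|\La\A\|_2<1$. Let $\mathbf{Y}\in\mathbb{R}^{n\times q}$ contain the one-hot labels in the rows of $T$ and zeros elsewhere. We take the input
\[
\bH^{(0)}=\La\mathbf{Y}.
\]
For static strengths the factor $\La$ has no effect on predictions. Node $i$ predicts the class with the largest entry in row $i$ of $\bH^{(\ell)}$. Throughout, ties are broken by a rule that ignores the labels. We write $\err_\ell(y)$ for the error of this classifier.

\subsection{Related Works}

\paragraph{Residual Connections.} Static IRC underlies APPNP and GCNII~\cite{appnp,gcnii}. With labels as input it is the label spreading method of~\cite{zhou}. Adaptive strengths appear in~\cite{drgcn,source}. The guarantees in~\cite{scholkemper,chen,source,navuluru} concern rank, energy or node similarity, and do not bound classification error.

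\paragraph{Accuracy on Random Graphs.} Optimality of message passing has been studied mainly on contextual stochastic block models~\cite{bfj,dz}, including a recent analysis of the value of depth~\cite{baranwal}. We assume no model for the graph.

\paragraph{Accuracy on Arbitrary Graphs.} Upper bounds in terms of cut size are classical~\cite{blum,hanneke,jz}. Random spanning trees give nearly optimal mistake bounds when nodes arrive in adversarial order~\cite{cesa}, and~\cite{gb} studies a learner that chooses its training set. For a random training set, VC-dimension and online-to-batch arguments give about $K/\rho$ errors on the square grid with $K$ edges between classes. Theorem~\ref{thm:main} gives about $K/\sqrt\rho$ there. We know of no earlier classifier, neural or otherwise, proved to be nearly minimax on every graph for random training sets.

\paragraph{Tools.} Lemma~\ref{lem:partition} is a truncated, node-weighted form of the random partition of Calinescu, Karloff and Rabani~\cite{ckr}, integrated over scales as in~\cite{frt}. Controlling congestion by exponential weights on walks is an idea from traffic assignment and network routing~\cite{akamatsu,peft}. A recent result in a similar spirit obtains oblivious routing from a single electrical network~\cite{single}. The new step here is to identify residual strengths with such weights, and to turn every obstruction to low congestion into a hard classification problem.

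\section{Theoretical Foundations}

We regard $x_v=-\log(2\lambda_v)$ as a toll for visiting $v$. Lemmas~\ref{lem:lower} and~\ref{lem:partition} show that if cheap tolls can put many nodes far from the training set, then classification is hard. Lemma~\ref{lem:loads} shows that the network is accurate if no node carries too much traffic. Lemma~\ref{lem:choice} connects the two statements and leads to Theorem~\ref{thm:main}.

\subsection{Fragmentation and the Minimax Error}

\begin{definition}[Fragmentation Profile]
The \emph{parts} of $Q\subseteq V$ are the connected components of $G-Q$ and the singletons of $Q$. Put
\[
\val(Q)=\sum_{\text{parts }C}|C|\,(1-\rho)^{|C|},\qquad
\Phi(K)=\max\{\E\val(Q):\ Q\text{ random},\ \E\,w(Q)\le K\}.
\]
\end{definition}

Thus $\val(Q)$ is the expected number of nodes whose part misses $T$. Since there are finitely many sets $Q$, the function $\Phi$ is piecewise linear with finitely many pieces. It is positive, bounded, nondecreasing and concave. In particular, $\Phi(\eta K)\le\eta\Phi(K)$ for $\eta\ge1$.

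For example, take the square grid with $w\equiv1$. A part with $|C|\le n/2$ has $\Omega(\sqrt{|C|})$ leaving edges, and these counts sum to at most $8|Q|$. Hence $\Phi(K)\le O(K/\sqrt\rho)+n(1-\rho)^{n/2}$.

\begin{lemma}\label{lem:lower}
$R(K)\ge\Phi(K)/2$.
\end{lemma}

\begin{proof}
Draw $Q$ from a distribution attaining $\Phi(K)$, and give its parts independent uniform labels from $\{1,2\}$. Then $\omega(y)\le w(Q)$. Even a classifier that knows $Q$ errs with probability at least $1/2$ at each node whose part misses $T$.
\end{proof}

Fix an integer $S\ge1$ and define
\begin{equation}\label{eq:params}
\eta=4(2+\log S),\qquad
\delta=\begin{cases}n(1-\rho)^S,&S<n,\\0,&S\ge n,\end{cases}\qquad
\Psi(K)=2\Phi(\eta K)+\delta .
\end{equation}
Given tolls $x\in[0,\infty)^V$, the toll of a walk $(v_0,\dots,v_k)$ with $k\ge0$ is $x_{v_0}+\dots+x_{v_k}$. Let $\dist(i,j)\in[0,\infty]$ be the least toll of a walk from $i$ to $j$. It is symmetric, $\dist(v,v)=x_v$, and
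\[
\dist(i,k)\le\dist(i,j)+\dist(j,k)-x_j,\qquad \dist(j,v)\le\dist(j,u)+x_v\quad\text{if }uv\in E .
\]
Let $B(i,r)=\{j:\dist(i,j)\le r\}$. The expected number of nodes farther than $r$ from $T$ is
\[
a(r)=\sum_i\Prob\big(\dist(i,T)>r\big)=\sum_i(1-\rho)^{|B(i,r)|}.
\]

\begin{lemma}\label{lem:partition}
For every $x\ge0$ there is a function $\kappa\ge0$ such that
\[
a(r)\le\Psi(\kappa(r))\quad\text{for all }r>0,\qquad \int_0^\infty\kappa(r)\,dr\le\langle w,x\rangle .
\]
\end{lemma}

\begin{proof}
Fix $r>0$ and order $V$ uniformly at random. The \emph{center} of $v$ is the first node of $B(v,r+x_v)$, a set that contains $v$. Put $v$ into $Q_r$ if
\begin{itemize}
\item[(i)] $x_v>r$, or
\item[(ii)] $|B(v,r+x_v)|\le S$ and the center of $v$ is not in $B(v,r)$.
\end{itemize}

\textbf{Cost.} List the nodes at finite distance from $v$ as $j_1,j_2,\dots$ in nondecreasing order of distance. If $j_k\in B(v,r+x_v)$, then this ball has at least $k$ elements, so $j_k$ is the center with probability at most $1/k$. Therefore
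\[
\Prob(v\in Q_r)\le\mathbf 1\{r<x_v\}+\sum_{k\le S}\frac1k\,\mathbf 1\{\dist(v,j_k)-x_v\le r<\dist(v,j_k)\}.
\]
Each indicator integrates to at most $x_v$. Hence $\int_0^\infty\E\,w(Q_r)\,dr\le(2+\log S)\langle w,x\rangle$.

\textbf{Value.} Let $i\notin Q_r$ satisfy $|B(i,4r)|\le S$, and let $j$ be its center. We claim that every node $u$ in the part of $i$ has center $j$ and satisfies $\dist(u,j)\le r$. This holds for $u=i$, since $x_i\le r$ and (ii) fails.

Suppose it holds for $u$, and let $v\notin Q_r$ be a neighbor of $u$. Then $x_v\le r$, so $\dist(i,v)\le3r$ and $B(v,r+x_v)\subseteq B(i,4r)$. Since (ii) fails for $v$, its center $j'$ satisfies $\dist(v,j')\le r$. It follows that $j\in B(v,r+x_v)$ and $j'\in B(u,r+x_u)$. Neither of $j,j'$ can then come strictly before the other, so $j=j'$. This proves the claim.

The part of $i$ is thus contained in $B(i,2r)$. A node of $Q_r$ has a part of size one, and $1-\rho\ge1/2$. So every node $i$ with $|B(i,4r)|\le S$ contributes at least $\frac12(1-\rho)^{|B(i,4r)|}$ to $\val(Q_r)$. The remaining nodes contribute at most $\delta$ to $a(4r)$. We obtain
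\[
a(4r)\le2\,\E\val(Q_r)+\delta\le2\Phi\big(\E\,w(Q_r)\big)+\delta .
\]
Now take $\kappa(r)=\E\,w(Q_{r/4})/\eta$.
\end{proof}

\subsection{Optimal Residual Strengths}

Set $\lambda_v=\frac12e^{-x_v}$. Give a walk $\gamma=(v_0,\dots,v_k)$ the weight
\[
W(\gamma)=\prod_{m=0}^{k}\lambda_{v_m}\prod_{m=1}^{k}\A_{v_{m-1}v_m}.
\]
The walks that start at $i$ and end in $T$ have total weight $Z_i=[(\I-\La\A)^{-1}\La\mathbf 1_T]_i$. For $\beta\ge0$, add one more outcome $\dagger$ of weight $e^{-\beta}$. Let $\mu_i$ be the probability distribution on these walks and $\dagger$ that is proportional to the weights. With expectations taken over $T$, define
\[
F(x,\beta)=-\sum_i\E\log\big(Z_i+e^{-\beta}\big).
\]
This function is smooth. It is concave, because each term is minus the logarithm of a sum of exponentials of affine functions. Its partial derivatives are the \emph{loads}
\[
L_v=\frac{\partial F}{\partial x_v}=\sum_i\E\,\E_{\mu_i}[\text{number of visits to }v],\qquad
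L_\dagger=\frac{\partial F}{\partial\beta}=\sum_i\E\,\mu_i(\dagger).
\]
Let $\alpha\le1$ be the smallest positive entry of $\A$, and put $C_G=n\log(2/\alpha)$. A cheapest walk can be taken to be a path, so $Z_i\ge e^{-\dist(i,T)-C_G}$. Consequently,
\begin{equation}\label{eq:Fbound}
F(x,\beta)\le\sum_i\E\min\{\beta,\dist(i,T)\}+nC_G=\int_0^\beta a(r)\,dr+nC_G .
\end{equation}

Given $y$ and a depth $\ell\in\{1,2,\dots,\infty\}$, fix a set $Q$ attaining $\omega(y)$. Call an outcome \emph{good} if it is a walk with at most $\ell$ edges that avoids $Q$. All other outcomes, including $\dagger$, are \emph{bad}. Put $\mathcal B=\sum_i\E\,\mu_i(\text{bad})$.

\begin{lemma}\label{lem:loads}
If $L_v\le t\,w_v$ for all $v$, then
\[
\err_\ell(y)\le3\mathcal B\qquad\text{and}\qquad\mathcal B\le L_\dagger+t\big(\omega(y)+w(V)/\ell\big).
\]
\end{lemma}

\begin{proof}
A bad walk visits $Q$ or makes more than $\ell$ visits in total. Markov's inequality gives $\mathcal B\le L_\dagger+\sum_{v\in Q}L_v+\ell^{-1}\sum_vL_v$, which is the second claim.

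Unrolling~\eqref{eq:irc} gives
\[
\bH^{(\ell)}=(\La\A)^\ell\La\mathbf Y+\sum_{k<\ell}(\La\A)^k(\I-\La)\La\mathbf Y,
\]
with no first term when $\ell=\infty$. Since $\lambda_v\le1/2$, each walk $\gamma$ from $i$ to $T$ with at most $\ell$ edges adds between $W(\gamma)/2$ and $W(\gamma)$ to the score of the class at its end. Longer walks add nothing. A good walk ends in class $y_i$.

Suppose $\mu_i(\text{bad})<1/3$. Then the score of $y_i$ exceeds $(Z_i+e^{-\beta})/3$, and every other score is below this number. So $i$ is classified correctly. Markov's inequality now gives the first claim.
\end{proof}

\begin{lemma}\label{lem:choice}
There is $x\ge0$, depending only on $G,w,\rho,S$, with the following property. Whenever $K\ge\max\{\omega(y),w(V)/\ell\}$, there is $\beta\ge0$ for which $\mathcal B\le20\Psi(K)$.
\end{lemma}

\begin{proof}
We may assume $K\le w(V)$, because both $\omega(y)$ and $w(V)/\ell$ are at most $w(V)$.

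\textbf{Step I: Linear bounds on $\Psi$.} For $t\ge0$ put $b(t)=\max_{u\ge0}(\Psi(u)-tu)$. This function is positive and nonincreasing. Let $\mathcal T$ be a finite set of consecutive powers of two. Choose it so that its largest element exceeds every slope of $\Psi$ and its smallest is at most $\Psi(0)/w(V)$.

If $s$ is the right slope of $\Psi$ at $K$, then $sK+b(s)=\Psi(K)$ by concavity. The smallest $t\in\mathcal T$ with $t\ge s$ has $tK\le\max\{2sK,\Psi(0)\}$, and so
\begin{equation}\label{eq:line}
tK+b(t)\le2\Psi(K).
\end{equation}

\textbf{Step II: A concave program.} Over $x\ge0$ and $(\beta_t)_{t\in\mathcal T}\ge0$, consider
\begin{equation}\label{eq:program}
J=\sum_{t\in\mathcal T}\frac{F(x,\beta_t)-3b(t)\beta_t}{t}-5\langle w,x\rangle .
\end{equation}
We show that $J$ attains its maximum. Fix $x$ and take $\kappa$ from Lemma~\ref{lem:partition}. For every $r>0$,
\begin{equation}\label{eq:scales}
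\sum_{t\in\mathcal T}\frac{(a(r)-2b(t))_+}{t}\le4\kappa(r).
\end{equation}
Indeed, suppose the sum is nonzero, and let $t_0$ be the smallest $t$ with a positive term. Then
\[
a(r)\le\Psi(\kappa(r))\le t_0\kappa(r)+b(t_0)\le t_0\kappa(r)+a(r)/2 .
\]
Thus $a(r)/t_0\le2\kappa(r)$. The sum is at most $a(r)\sum_{t\ge t_0}1/t\le2a(r)/t_0$, which proves~\eqref{eq:scales}.

Integrating~\eqref{eq:scales} and using~\eqref{eq:Fbound}, we get
\[
J\le nC_G\sum_{t\in\mathcal T}\frac1t-\langle w,x\rangle-\sum_{t\in\mathcal T}\frac{b(t)\beta_t}{t}.
\]
So $J$ tends to $-\infty$ at infinity, and a maximizer exists. It does not depend on $y$, $K$ or $\ell$.

\textbf{Step III: Loads at the maximizer.} Every variable is free to increase, so every partial derivative of $J$ is at most zero at the maximizer. Since loads are nonnegative, each $t\in\mathcal T$ satisfies
\[
L_v(x,\beta_t)\le5t\,w_v\quad\text{for all }v,\qquad L_\dagger(x,\beta_t)\le3b(t).
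\]
Choose $t$ as in~\eqref{eq:line} and set $\beta=\beta_t$. Lemma~\ref{lem:loads} gives $\mathcal B\le3b(t)+10tK\le20\Psi(K)$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a graph $G$, costs $w$, a label rate $\rho\le1/2$ and an integer $S\ge1$, and let $\eta,\delta$ be as in~\eqref{eq:params}. There are residual strengths $\lambda_v\in(0,1/2]$, depending only on these data, such that
\[
\err_\ell(y)\ \le\ 120\,\Phi(\eta K)+60\,\delta\ \le\ 240\,\eta\,R(K)+60\,\delta
\]
for every number of classes, every labeling $y$, every depth $\ell\in\{1,2,\dots,\infty\}$ and every $K\ge\max\{\omega(y),w(V)/\ell\}$. In particular,
\[
\err_\ell(y)=O\big(\log(1/\rho)\,R(K)+ne^{-1/\rho}\big)\ \text{ for }S=\lceil\rho^{-2}\rceil,\qquad
\err_\ell(y)=O\big(R(K)\log n\big)\ \text{ for }S=n .
\]
\end{theorem}

\begin{proof}
Take $x$ from Lemma~\ref{lem:choice}. By Lemma~\ref{lem:loads}, $\err_\ell(y)\le60\Psi(K)$, which is the first inequality. The second follows from $\Phi(\eta K)\le\eta\Phi(K)$ and Lemma~\ref{lem:lower}.
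\end{proof}

Taking $\ell=\infty$ and $K=\omega(y)$, and averaging over $y$ with Jensen's inequality, locates the minimax error on every graph:
\[
\tfrac12\Phi(K)\le R(K)\le120\,\Phi(\eta K)+60\,\delta .
\]
For unit costs the theorem requires depth $n/K$. Its bound then holds at every larger depth, so oversmoothing never sets in at the level of this guarantee.

Homophily is often reported as a fraction of edges. Let $R_E(K)$ be the minimax error over fixed labelings that have at most $K$ edges between different classes.

\begin{corollary}\label{cor:edges}
Let $w\equiv1$ and $K>0$, and suppose that each node has at most $D$ neighbors. For every labeling with at most $K$ edges between different classes and every $\ell\ge n/K$, the strengths of Theorem~\ref{thm:main} give
\[
\err_\ell(y)\le120\,\eta\,(2D+1)\big(2R_E(K)+1/\rho\big)+60\,\delta .
\]
\end{corollary}

\begin{proof}
Fix $Q$. The numbers of edges leaving its parts sum to at most $2D|Q|$, and each part contributes at most $1/\rho$ to $\val(Q)$. Select parts in decreasing order of value per leaving edge, stopping before the count of leaving edges exceeds $K$. The selected value is at least $\val(Q)/(1+2D|Q|/K)-1/\rho$.

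Give the selected parts independent uniform labels from $\{1,2\}$, and give all other nodes the label $1$. As in Lemma~\ref{lem:lower}, $R_E(K)$ is at least half the selected value. Thus $\val(Q)\le(1+2D|Q|/K)(2R_E(K)+1/\rho)$. Taking expectations gives $\Phi(K)\le(2D+1)(2R_E(K)+1/\rho)$. Since $\omega(y)\le K$, Theorem~\ref{thm:main} applies.
\end{proof}

The same strengths also serve heterophilic graphs. For $y\in\{\pm1\}^V$, let $\omega^-(y)$ be the least cost of a set $Q$ such that every edge of $G-Q$ joins \emph{different} classes. Let $R^-$ be the corresponding minimax error.

\begin{corollary}\label{cor:hetero}
Use the strengths of Theorem~\ref{thm:main} with layer weight $-1$, that is, replace $\A$ by $-\A$ in~\eqref{eq:irc}. Give node $v$ the scalar input $\lambda_vy_v\mathbf 1\{v\in T\}$ and predict by the sign. If $K\ge\max\{\omega^-(y),w(V)/\ell\}$, the error is at most $240\,\eta\,R^-(2K)+60\,\delta$.
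\end{corollary}

\begin{proof}
Define good walks using a set that attains $\omega^-(y)$. Labels alternate along a good walk from $i$, so its contribution has sign $y_i$. Lemmas~\ref{lem:loads} and~\ref{lem:choice} therefore bound the error by $120\eta\Phi(K)+60\delta$.

Now draw $Q$ attaining $\Phi(K)$, and multiply $y$ by independent uniform signs on its parts. The result $y'$ has $\omega^-(y')\le K+w(Q)$. The argument of Lemma~\ref{lem:lower} gives $R^-(2K)\ge\Phi(K)/2$.
\end{proof}

\subsection{Node Features}

Let $y\in\{\pm1\}^V$. Suppose that the nodes carry independent observations $X_i$ with densities $p_{y_i}$, where $p_+\ne p_-$ are known and otherwise arbitrary. An observation may be a feature vector, a noisy label, or a feature vector together with an occasionally revealed label. Errors are now counted at all nodes. Put
\[
\psi=\frac{p_+-p_-}{p_++p_-},\qquad\Delta=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\in(0,1].
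\]
Then $|\psi|\le1$, $\E_\pm\psi=\pm\Delta$ and $\E_\pm\psi^2\le2\Delta$.

Fix $\varepsilon\in(0,1/e]$ and set
\[
\theta=\frac1{38\log(1/\varepsilon)},\qquad\rho=2\theta\Delta,\qquad S=\lceil\rho^{-1}\log(1/\varepsilon)\rceil .
\]
We use the strengths of Theorem~\ref{thm:main}, with $T$ now serving as a dropout mask. Run~\eqref{eq:irc} on two channels, with input $\lambda_v\mathbf 1\{v\in T\}\,(\psi(X_v),1)$ at node $v$. Divide the first output channel by the second, with $0/0=0$. Take the expectation over the mask and predict its sign.

Let $R^\theta(K)$ be the minimax error of classifiers that see each observation independently with probability $\theta$.

\begin{theorem}\label{thm:features}
For every $y$, $\ell$ and $K\ge\max\{\omega(y),w(V)/\ell\}$, this network has error
\[
O\Big(\log\Big(2+\frac{\log(1/\varepsilon)}{\Delta}\Big)\,R^\theta(K)+\varepsilon n\Big).
\]
\end{theorem}

\begin{proof}
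For a fixed mask, the ratio at $i$ is $\sum_jm_{ij}\psi(X_j)$. The weights are nonnegative and supported on $T$. They sum to one unless they all vanish. By the expansion in Lemma~\ref{lem:loads},
\[
1-\sum_{j:\,y_j=y_i}m_{ij}\le2\mu_i(\text{bad}).
\]
The final score is $\sum_jM_{ij}\psi(X_j)$, where $M_{ij}=\E\,m_{ij}\le\rho$. By Markov's inequality and Lemma~\ref{lem:choice}, all but $8\mathcal B\le160\Psi(K)$ nodes satisfy $\sum_{j:\,y_j=y_i}M_{ij}\ge3/4$.

At such a node, $y_i$ times the score has mean at least $\Delta/2$ and variance at most $2\rho\Delta$. Its centered summands are independent and bounded by $2\rho$. Bernstein's inequality bounds the error probability by $\exp(-3\Delta/(56\rho))\le\varepsilon$. Since $\delta\le\varepsilon n$, the total error is $O(\eta\Phi(K)+\varepsilon n)$.

It remains to show $R^\theta(K)\ge\Phi(K)/4$. Let $h=1-\int\sqrt{p_+p_-}$. Then $h\le\Delta$, because $(\sqrt{p_+}+\sqrt{p_-})^2\ge p_++p_-$. The two laws of the thinned observations on a part $C$ have Hellinger affinity $(1-\theta h)^{|C|}$. By Le Cam's inequality $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$, any guess of a uniform label on $C$ errs with probability at least
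\[
\tfrac14(1-\theta h)^{2|C|}\ge\tfrac14(1-\rho)^{|C|}.
\]
The prior of Lemma~\ref{lem:lower} now gives the claim.
\end{proof}

\subsection{Time Complexity}

A layer of~\eqref{eq:irc} costs $O(q|E|)$ operations, as for static IRC. The strengths are chosen once per graph and label rate. The coefficients of~\eqref{eq:program} involve $\Phi$, which we do not know how to compute efficiently. For a prescribed $K$ they are not needed.

\begin{proposition}\label{prop:time}
Let $G$ be unweighted, $w\equiv1$, $1\le K\le n$ and $0<\varepsilon<1$. A randomized algorithm running in time polynomial in $n$ and $1/\varepsilon$ finds, with high probability, strengths such that
\[
\err_\ell(y)\le24\,\eta\,R(K)+6\,\delta+\varepsilon\qquad\text{whenever }\omega(y)\le K\text{ and }\ell\ge n/K .
\]
\end{proposition}

\begin{proof}
Put $\beta=6(nC_G+n\log(1+\sqrt n)+1)/\varepsilon$, where now $C_G=O(n\log n)$. Maximize $F(\cdot,\beta)$ over the simplex $\{x\ge0:\sum_vx_v\le\beta K\}$. Suppose that $x$ has Frank--Wolfe gap at most one, which means $\beta K\max_vL_v\le\sum_vx_vL_v+1$. Concavity gives
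\[
\beta\big(K\max_vL_v+L_\dagger\big)\le F(x,\beta)-F(0,0)+1 .
\]
At $x=0$ we have $Z_i\le\sqrt n$, so $F(0,0)\ge-n\log(1+\sqrt n)$. By~\eqref{eq:Fbound}, Lemma~\ref{lem:partition} and Jensen's inequality, $F(x,\beta)\le\beta\Psi(K)+nC_G$. Thus $K\max_vL_v+L_\dagger\le\Psi(K)+\varepsilon/6$. Lemmas~\ref{lem:loads} and~\ref{lem:lower} give the stated bound.

To find such a point, note that the walks with $k$ edges from $i$ to $T$ have total weight at most $\sqrt n\,2^{-k}e^{-\dist(i,T)}$. Their $\mu_i$-probability is therefore at most $\sqrt n\,e^{C_G}2^{-k}$. Hence the first two moments of the visit counts are polynomially bounded, and so are the gradient and Hessian of $F$.

For a given $T$, the expected visit counts are computed from $(\I-\La\A)^{-1}$. Polynomially many bits suffice, since $x_v\le\beta K$. Sampling $T$ thus estimates the gradient to any inverse-polynomial accuracy. With such gradients, $N$ Frank--Wolfe steps produce an iterate whose gap is $O(1/N)$ times the Hessian bound times the squared diameter of the domain~\cite{jaggi}. Polynomially many steps suffice, and the estimated gaps identify a suitable iterate.
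\end{proof}

\section{Comparison with Other Propagation Rules}

In this section graphs are unweighted, $w\equiv1$, and the classes are $\pm1$.

\subsection{Static Residual Strengths}

A \emph{positive filter} predicts from the scores $\sum_kc_k\A^k\mathbf Y$, where the $c_k\ge0$ are summable. Static IRC with any strength and any depth is a positive filter. So are plain graph convolution and heat diffusion.

\begin{theorem}\label{thm:static}
For arbitrarily small $\rho$ there is a graph with $R(1)=O(\rho^{-1/2})$ and with two labelings, each having a single edge between the classes, such that the following holds. Every positive filter has error $\Omega(\rho^{-1})$ on one of the two labelings. Adaptive IRC of depth at least $n$ has error $O(\rho^{-1/2}\log(1/\rho))$ on every labeling with $\omega(y)\le1$.
\end{theorem}

\begin{proof}
Let $m$ be large. Take an independent set $U$ of $m^2$ nodes, and nodes $g_0,\dots,g_m$ that are each adjacent to all of $U$. Take cliques $C_+$ and $C_-$ of sizes $m^4$ and $100m^4$. Join $g_0$ to one node of $C_-$ by an edge. Join $g_1,\dots,g_m$ to distinct nodes of $C_+$ by disjoint paths with $4000m$ edges, which we call \emph{routes}.

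Let $C_\pm^\circ$ be the cliques without their attachment nodes. Let $N=\Theta(m^2)$ be the number of nodes outside $C_+^\circ\cup C_-^\circ$, and put $\rho=1/(2N)$. The labeling $y$ is $-1$ on $C_-$ and $+1$ elsewhere. The second labeling is $-y$.

\textbf{Upper bounds.} Consider a classifier that labels each clique by the majority of its training labels, and gives all other nodes the label chosen for $C_+$. Let $Q$ attain $\omega$ for an arbitrary labeling.

If $|Q|\ge m^4/4$, the error is at most $n=O(|Q|)$. Otherwise, each clique minus $Q$ has a single class, and the majority finds it except with probability $e^{-\Omega(m^2)}$. In that event there are at most $N+|Q|$ mistakes, which is $O(m|Q|)$ if $|Q|\ge m$. If $|Q|<m$, some route avoids $Q$. Mistakes then occur only in $Q$ and on routes that meet $Q$, so there are again $O(m|Q|)$ of them.

Hence $R(1)=O(m)$. Theorem~\ref{thm:main} with $S=n=O(m^4)$ gives the claim for adaptive IRC.

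\textbf{Positive filters.} Let $(X_k)$ be simple random walk from $i\in U$, and let $\tau$ be its first time in $C_+\cup C_-^\circ$. Put $h_k=\Prob(\tau\le k,\ X_\tau\in C_-^\circ)$. Let $u_k$ be the expected number of visits to $U$ that occur before $\tau$ and no later than time $k-3$.

From $U$, the walk enters $C_-^\circ$ in the next three steps with probability at least $p=1/(2(m+1)(m^2+1))$. Thus $h_k\ge pu_k$. From $g_j$ with $j\ge1$, it reaches $C_+$ before $U$ with probability $1/(1+4000m^3)$. Decomposing at the last visit to $U$ gives
\[
\Prob(\tau\le k,\ X_\tau\in C_+)\le\frac{u_k}{4000m^3}\le0.001\,h_k .
\]
On first entering $C_-^\circ$ the walk is uniform there. This law is at most $\pi/\pi(C_-^\circ)$, where $\pi$ is the stationary law, and further steps preserve the bound. At any later time the walk is therefore outside $C_-^\circ$ with probability at most $\pi(V\setminus C_-^\circ)/\pi(C_-^\circ)\le0.001$. For every $k$, it follows that
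\[
\Prob(X_k\in C_-^\circ)\ge0.999\,h_k,\qquad\Prob(X_k\in C_+^\circ)\le0.002\,h_k .
\]

With probability at least $1/3$, the set $T$ lies in $C_+^\circ\cup C_-^\circ$ and has density between $\rho/2$ and $2\rho$ in each. Work on this event. We have $(\A^k)_{ij}=\sqrt{d_i/d_j}\,\Prob(X_k=j)$, which by symmetry is constant on each $C^\circ_\pm$. The square roots of the two clique degrees differ by a factor of at most $11$.

So in row $i$ of $\A^k\mathbf Y$, the score of the wrong class is at least $0.999/(0.002\cdot4\cdot11)>10$ times that of the right class. This holds for every $k$. Each node of $U$ is therefore misclassified or has two zero scores, and a tie is resolved wrongly for one of $y,-y$. The average error over the two labelings is at least $m^2/6$.
\end{proof}

\subsection{The Logarithmic Factor Is Necessary}

An \emph{averaging classifier} predicts at $i$ the class $c$ that maximizes $\sum_{j\in T:\,y_j=c}M_{ij}$. The weights $M_{ij}\ge0$ may depend on $G$, on $T$ and on independent randomness, but not on the label values. This covers adaptive IRC with any such strengths, as well as label-independent attention and rewiring.

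\begin{theorem}\label{thm:log}
For every sufficiently small $\rho$ there are a $3$-regular graph, a number $K$ and a distribution of labelings with $\E\,\omega(y)\le K$ such that every averaging classifier has error at least $n/20$, whereas $R(K)=O(n/\log(1/\rho))$.
\end{theorem}

\begin{proof}
Take a connected $3$-regular graph $G_0=(V_0,E_0)$ of girth $g\ge C\log(1/\rho)$, where $C$ is a large constant. Such graphs exist for arbitrarily large girth~\cite{es}. We use its $\mathbb Z_2$-homology cover, as in~\cite{ags}. On $V_0\times\mathbb F_2^{E_0}$, join $(u,z)$ to $(v,z+\mathbf 1_{uv})$ for each $uv\in E_0$, and let $G$ be a connected component. It is $3$-regular and has girth at least $g$.

For nodes $(u,z)$ and $(v,z')$ of $G$, the edge set $z+z'$ has odd degree exactly at $u$ and $v$, or nowhere if $u=v$. If it has fewer than $g$ edges, it is acyclic. It is then a path, possibly empty, which lifts to a path between the two nodes.

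Put $r=\lfloor\log_2(1/(6\rho))\rfloor$. It follows that at most $3\cdot2^r$ nodes have second coordinate within Hamming distance $r$ of that of a given node $i$. With probability at least $1/2$, none of them is in $T$.

\textbf{Averaging classifiers.} Draw two independent functions $z\mapsto\xi_0+\sum_e\xi_ez_e$ over $\mathbb F_2$. Here the coefficients are independent, $\xi_0$ is uniform, and $\xi_e=1$ with probability $2/r$. Label a node $+1$ if both functions vanish there, and $-1$ otherwise. Each edge joins different classes with probability at most $4/r$, so $\E\,\omega(y)\le K:=6n/r$.

Fix a training set with no node within Hamming distance $r$ of $i$, and fix the weights. We have $y_i=+1$ with probability $1/4$. Given this event, each training node has label $+1$ with probability at most $((1+e^{-4})/2)^2<0.3$. By Markov's inequality, class $+1$ then receives less than half of the weight with probability at least $0.4$. If all weights vanish, the tie is resolved wrongly with probability at least $1/4$. In both cases $i$ is misclassified with probability at least $1/10$. The total error is at least $n/20$.

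\textbf{The minimax error.} Let $\bm\Pi$ project onto the eigenvectors of $\A$ with eigenvalue at least $0.97$. Closed walks of length $k<g$ lift to closed walks in the $3$-regular tree, whose adjacency operator has norm $2\sqrt2$. Hence $\operatorname{tr}\A^k\le0.95^kn$. Taking the largest even $k<g$ gives $\operatorname{tr}\bm\Pi\le(0.95/0.97)^kn\le\rho^2n$.

Let $y_T$ equal $y$ on $T$ and zero elsewhere, and predict the sign of $\bm\Pi y_T/\rho$. For every $y$, the error is at most
\[
\E\|\bm\Pi y_T/\rho-y\|_2^2\le\|(\I-\bm\Pi)y\|_2^2+\frac{\operatorname{tr}\bm\Pi}{\rho}
\le\frac{y^\top(\I-\A)y}{0.03}+\rho n\le\frac{4\,\omega(y)}{0.03}+\rho n .
\]
The last step uses that at most $3\omega(y)$ edges join different classes. Thus $R(K)=O(n/r)$.
\end{proof}

\section{Conclusion and Future Work}

With strengths chosen from the graph and the label rate alone, deep adaptive IRC is nearly minimax optimal on every graph. Up to the exponentially small additive term, its worst-case loss against the best classifier is of order exactly $\log(1/\rho)$, while static strengths lose a power of $1/\rho$. The proof also gives a rule for the strengths: lower $\lambda_v$ at nodes on which too many predictions depend.

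Three questions remain. We do not know whether the strengths that serve all levels of homophily at once can be computed in polynomial time. Our construction may produce very small $\lambda_v$, and it would be useful to know the cost of keeping them bounded below. Finally, Theorem~\ref{thm:features} compares the network with classifiers that see a fraction $\Theta(1/\log(1/\varepsilon))$ of the features. A nonlinear architecture may be able to remove this thinning.

\end{document}
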